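# A Short Proof of the Convergence of Stochastic Reweighted Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic reweighted gradient descent (SRG) samples the components of a finite sum according to their stored gradient norms. El Hanchi, Stephens and Maddison (2022) proved that its asymptotic error is governed by the smallest variance that importance sampling can attain at the minimizer. Their proof carries five free constants and fixes them by numerical optimization. We give a proof with nothing to tune. We split each sampling probability into four shares, match them with four terms that bound the gradient norm, and apply the Cauchy–Schwarz inequality. The argument proves the original theorem for the same algorithm and Lyapunov function, and it improves all three of its constants. It also applies to the preconditioned variant SRG+.

## 1. Introduction

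With a constant step size, stochastic gradient descent (SGD) approaches the minimizer of a smooth, strongly convex finite sum only up to an error set by the gradient noise (Needell et al., 2014). Sampling components in proportion to their gradient norms minimizes this noise (Zhao & Zhang, 2015), but computing those norms costs as much as a full gradient.

SRG (El Hanchi et al., 2022) uses old gradient norms instead, and guards against their errors by mixing in the uniform distribution. Theorem 4.3 of that paper shows that the optimal noise level is retained up to a constant. The difficulty lies in bounding the second moment of the gradient estimator. The original proof uses nested Young inequalities with four parameters, then estimates three sums separately, discarding one component of the mixture in each. It ends by solving a constrained problem in five variables numerically.

In this note, we decompose the sampling probability together with the gradient, so that no part of the mixture is discarded. The second moment bound then takes three displayed lines, and a short SAGA-type calculation finishes the proof. The only outside results needed are two textbook inequalities for convex functions.

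## 2. Preliminaries

The objective is

$$F(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad x\in\mathbb R^d.$$

Each $f_i$ is convex with an $L_i$-Lipschitz gradient, where $L_i>0$. The average $F$ is $\mu$-strongly convex with $\mu>0$, and its minimizer is $x^*$. We write $L_{\max}=\max_i L_i$ and $\overline L=\frac1n\sum_i L_i$. Norms are Euclidean.

If $i$ is drawn from a positive probability vector $p$, then $\nabla f_i(x)/(np^i)$ has mean $\nabla F(x)$ and second moment

$$\sigma^2(x,p)=\frac1n\sum_{i=1}^n\frac{\|\nabla f_i(x)\|^2}{np^i}. \tag{1}$$

At $x=x^*$, the infimum of (1) over $p$ is $\sigma_*^2$, where

$$\sigma_*:=\frac1n\sum_{i=1}^n\|\nabla f_i(x^*)\|.$$

## 3. Algorithm

SRG takes step sizes $\alpha_k>0$, mixture coefficients $\theta_k\in(0,1]$, and arbitrary initial vectors $x_0,g_0^1,\dots,g_0^n$.

> **Algorithm 1: SRG** (El Hanchi et al., 2022). For $k=0,1,2,\dots$:
>
> 1. Set $q_k^i=\|g_k^i\|/\sum_j\|g_k^j\|$ and $p_k^i=(1-\theta_k)q_k^i+\theta_k/n$.
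> 2. Draw $b_k\sim\mathrm{Bernoulli}(\theta_k)$. Draw $i_k$ uniformly if $b_k=1$, and from $q_k$ otherwise.
> 3. Set $x_{k+1}=x_k-\alpha_k\nabla f_{i_k}(x_k)/(np_k^{i_k})$.
> 4. If $b_k=1$, set $g_{k+1}^{i_k}=\nabla f_{i_k}(x_k)$. Every entry not overwritten keeps its value.

An implementation stores only the norms $\|g_k^i\|$, and the vectors are kept for the analysis. If they all vanish, $q_k$ may be any probability vector. We write $\mathbb E_k$ for expectation given the history before iteration $k$. Given this history, $i_k$ has law $p_k$.

## 4. Theory

We measure the current and the stored gradients against the gradients at the minimizer:

$$u_k^i:=\|\nabla f_i(x_k)-\nabla f_i(x^*)\|,\qquad h_k^i:=\|g_k^i-\nabla f_i(x^*)\|.$$

Their mean squares are $U_k:=\frac1n\sum_i(u_k^i)^2$ and $H_k:=\frac1n\sum_i(h_k^i)^2$. In this notation, the Lyapunov function of El Hanchi et al. is

$$T^k:=\|x_k-x^*\|^2+\frac{a\,n\,\alpha_k}{\theta_kL_{\max}}\,H_k. \tag{2}$$

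They take $a=0.677$. We allow any $a\in[2/3,\,5/7]$, an interval that contains their value. Appendix B proves the results of this section.

### 4.1. Intermediate lemmas

The first lemma is the usual recursion for a table whose entries are all refreshed at the same rate.

**Lemma 4.1.** *For every $k$,*

$$\mathbb E_k[H_{k+1}]=H_k+\frac{\theta_k}{n}(U_k-H_k).$$

The second lemma is the new step.

**Lemma 4.2.** *If $\theta_k\in(0,1/2]$, then*

$$\sigma^2(x_k,p_k)\le\frac{2U_k+4H_k}{\theta_k}+(1+6\theta_k)\,\sigma_*^2.$$

The idea is that $\|\nabla f_i(x_k)\|$ exceeds $nq_k^i\sigma_*$ by at most three errors. They come from the iterate, from the $i$th table entry, and from the normalizing constant of $q_k$. We give each error a fraction $\theta_k/2$ of the sampling probability. The uniform component pays for the first two, and $q_k$ pays for the third. The remaining fraction $1-3\theta_k/2$ goes to the main term.

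No choice of parameters in the original bound gives Lemma 4.2. There, the roles of our coefficients $2$ and $4$ are played by

$$D_1=1+\beta+\gamma,\qquad D_2=(1+\beta^{-1}+\delta)+(1+\gamma^{-1}+\delta^{-1})(1+\eta),$$

with $\beta,\gamma,\delta,\eta>0$. If $D_1\le2$, then $\beta^{-1}+\gamma^{-1}\ge4$, and so $D_2>8$.

### 4.2. Main result

**Theorem 4.3.** *Let $a\in[2/3,\,5/7]$. Run Algorithm 1 with parameters such that (i) $\alpha_k/\theta_k$ is non-increasing, (ii) $\theta_k\in(0,1/2]$, and (iii) $\alpha_k\le\theta_k/(7L_{\max})$. Then, for every $k$,*

$$\mathbb E_k[T^{k+1}]\le(1-\rho_k)\,T^k+(1+6\theta_k)\,\alpha_k^2\sigma_*^2,\qquad \rho_k:=\min\Big\{\frac{\theta_k}{7n},\ \alpha_k\mu\Big\}.$$

The main theorem of El Hanchi et al. (2022) assumes (i), (ii), and the stricter condition $\alpha_k\le\theta_k/(12L_{\max})$. Its conclusion is

$$\mathbb E[T^{k+1}]\le\Big(1-\min\Big\{\frac{\theta_k}{12n},\ \alpha_k\mu\Big\}\Big)\mathbb E[T^k]+6(1+2\theta_k)\,\alpha_k^2\sigma_*^2.$$

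This follows from Theorem 4.3 by taking total expectations, because $T^k\ge0$, $1/12\le1/7$, and $1+6\theta_k\le6(1+2\theta_k)$.

Our noise coefficient tends to $1$ as $\theta_k\to0$, and no coefficient below $1$ is possible when $\sigma_*>0$. Indeed, starting from $x_0=x^*$ and $g_0^i=\nabla f_i(x^*)$ gives $T^0=0$ and $\mathbb E[T^1]=\alpha_0^2\sigma^2(x^*,p_0)\ge\alpha_0^2\sigma_*^2$.

Iterating the theorem gives the rate for constant parameters.

**Corollary 4.4.** *Let $\theta_k=\theta\in(0,1/2]$ and $\alpha_k=\alpha\le\theta/(7L_{\max})$, and put $\rho=\min\{\theta/(7n),\alpha\mu\}$. Then*

$$\mathbb E\|x_k-x^*\|^2\le\mathbb E[T^k]\le(1-\rho)^kT^0+\frac{(1+6\theta)\alpha^2\sigma_*^2}{\rho}.$$

## 5. Extension

El Hanchi et al. also introduce SRG+, which samples from $p_k=(1-\theta_k)q_k+\theta_kv$ with $v^i=L_i/(n\overline L)$. When $b_k=1$, it draws a pair $(i_k,j_k)$ from a coupling of $v$ and the uniform distribution. It takes the step with $i_k$ and overwrites entry $j_k$ with $\nabla f_{j_k}(x_k)$. When $b_k=0$, it draws $i_k$ from $q_k$ and leaves the table unchanged.

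The same four shares handle this method, as Appendix C shows.

**Theorem 5.1.** *Theorem 4.3 holds for SRG+, with (iii) relaxed to $\alpha_k\le\theta_k/(7\overline L)$ and with*

$$T^k:=\|x_k-x^*\|^2+\frac{a\,\alpha_k}{\theta_k}\sum_{i=1}^n\frac{(h_k^i)^2}{L_i}.$$

## 6. Related work

Three strands of work bear on this note. The closest is the analysis of SRG itself. The algorithms, the Lyapunov functions, the identity in Lemma 4.1, and the comparison of $\nabla f_i(x_k)$ with $g_k^i$ through $\nabla f_i(x^*)$ all come from El Hanchi et al. (2022). An earlier version (El Hanchi & Stephens, 2021) samples from a different distribution and uses the same four-parameter estimate. We know of no other proof of their theorem.

The second strand is the Lyapunov analysis of SAGA and its relatives (Defazio et al., 2014; Hofmann et al., 2015). Gorbunov et al. (2020) give a general framework, and Fareed & Lodhi (2026) give a recent short exposition. Our last step, which adds a distance recursion to a table recursion, is the standard one from this literature. Working with squared gradient differences in place of function values is also familiar (see, e.g., Gower et al., 2018).

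The third strand is mixture importance sampling. The distribution $p_k$ is a defensive mixture in the sense of Hesterberg (1995). Dividing an integrand among the components of a mixture is the idea behind the balance heuristic of Veach & Guibas (1995). He & Owen (2014) use the convexity of the quadratic-over-linear function, of which (3) below is a form, to study mixture weights and control variates jointly. Our contribution is the matched decomposition (5)–(6), which brings this principle to SRG.

## 7. Conclusion

Once the sampling probability is split in the same way as the gradient, SRG can be analyzed about as briefly as SAGA. The free parameters and the numerical search disappear, and the step size, the contraction rate and the noise term all improve. We do not claim that $1/7$ is optimal. Like the original proof, ours relies on refreshing the table only when $b_k=1$.

# Supplementary material

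## A. Preliminaries

For real $s_j$ and positive $t_j$, the Cauchy–Schwarz inequality for the vectors $(s_j/\sqrt{t_j})_j$ and $(\sqrt{t_j})_j$ reads

$$\frac{\big(\sum_j s_j\big)^2}{\sum_j t_j}\le\sum_j\frac{s_j^2}{t_j}. \tag{3}$$

We also use strong monotonicity and cocoercivity (Nesterov, 2004, Theorems 2.1.9 and 2.1.5). Under the assumptions of Section 2, for all $x,y$,

$$\langle\nabla F(x)-\nabla F(y),x-y\rangle\ge\mu\|x-y\|^2,$$

$$\langle\nabla f_i(x)-\nabla f_i(y),x-y\rangle\ge\frac1{L_i}\|\nabla f_i(x)-\nabla f_i(y)\|^2.$$

Take $(x,y)=(x_k,x^*)$, average the second inequality over $i$, and add the first. Since $\nabla F(x^*)=0$,

$$2\langle\nabla F(x_k),x_k-x^*\rangle\ge\mu\|x_k-x^*\|^2+\frac1n\sum_{i=1}^n\frac{(u_k^i)^2}{L_i}\ge\mu\|x_k-x^*\|^2+\frac{U_k}{L_{\max}}. \tag{4}$$

## B. Analysis of SRG

We fix an iteration $k$, omit it from subscripts, and write $L=L_{\max}$.

**Proof of Lemma 4.1.** Each entry is overwritten with probability $\theta/n$. In that case $h_{k+1}^i=u^i$, and otherwise $h_{k+1}^i=h^i$. Square, take expectations, and average over $i$. $\square$

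**Proof of Lemma 4.2.** Let $w^i=nq^i$, so that the $w^i$ average to $1$. By the definition of $q$, we have $\|g^i\|=w^i\cdot\frac1n\sum_j\|g^j\|$. Moreover, $\frac1n\sum_j\|g^j\|\le\frac1n\sum_jh^j+\sigma_*\le\sqrt H+\sigma_*$. The triangle inequality $\|\nabla f_i(x)\|\le u^i+h^i+\|g^i\|$ and the definition of $p$ now give

$$\|\nabla f_i(x)\|\ \le\ u^i+h^i+w^i\sqrt H+w^i\sigma_*, \tag{5}$$

$$np^i\ =\ \frac\theta2+\frac\theta2+w^i\,\frac\theta2+w^i\Big(1-\frac{3\theta}2\Big). \tag{6}$$

Apply (3) with the terms of (5) as the $s_j$ and the terms of (6) as the $t_j$, omitting the last two pairs if $w^i=0$:

$$\frac{\|\nabla f_i(x)\|^2}{np^i}\le\frac2\theta\Big((u^i)^2+(h^i)^2+w^iH\Big)+\frac{w^i\sigma_*^2}{1-3\theta/2}.$$

Averaging over $i$ yields $\sigma^2(x,p)\le(2U+4H)/\theta+\sigma_*^2/(1-3\theta/2)$. The lemma follows because $(1+6\theta)(1-\frac32\theta)=1+\frac92\theta(1-2\theta)\ge1$. $\square$

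**Proof of Theorem 4.3.** Let $N=(1+6\theta)\alpha^2\sigma_*^2$. Expand the square, then use (4), Lemma 4.2, and the bound $\alpha/\theta\le1/(7L)$ from (iii):

$$\begin{aligned}
\mathbb E_k\|x_{k+1}-x^*\|^2&=\|x-x^*\|^2-2\alpha\langle\nabla F(x),x-x^*\rangle+\alpha^2\sigma^2(x,p)\\
&\le(1-\alpha\mu)\|x-x^*\|^2+\frac\alpha L\Big(\frac47H-\frac57U\Big)+N.
\end{aligned}$$

By (i) and Lemma 4.1, the other term of $T^{k+1}$ satisfies

$$\frac{an\alpha_{k+1}}{\theta_{k+1}L}\,\mathbb E_k[H_{k+1}]\le\frac{an\alpha}{\theta L}H+\frac\alpha L\,(aU-aH).$$

Add the two inequalities. The terms in $U$ have a nonpositive sum because $a\le5/7$. For the terms in $H$, we have $\frac47-a\le-\frac a7$ because $a\ge2/3$. Therefore

$$\mathbb E_k[T^{k+1}]\le(1-\alpha\mu)\|x-x^*\|^2+\Big(1-\frac\theta{7n}\Big)\frac{an\alpha}{\theta L}H+N\le(1-\rho_k)T^k+N.\qquad\square$$

**Proof of Corollary 4.4.** Take total expectations in Theorem 4.3 and iterate. Since $0<\rho<1$, we have $\sum_{t<k}(1-\rho)^t\le1/\rho$. $\square$

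## C. Analysis of SRG+

**Proof of Theorem 5.1.** Put $\ell^i=L_i/\overline L$, so that $\sum_i\ell^i=n$. Redefine

$$L:=\overline L,\qquad U:=\frac1n\sum_{i=1}^n\frac{(u^i)^2}{\ell^i},\qquad H:=\frac1n\sum_{i=1}^n\frac{(h^i)^2}{\ell^i}.$$

The Lyapunov function is again $\|x-x^*\|^2+\frac{an\alpha}{\theta L}H$, and $i_k$ still has law $p$. We check the three facts used in the proof of Theorem 4.3.

First, the average in the middle of (4) now equals $U/L$, so (4) holds with $L$ in place of $L_{\max}$.

Second, $j_k$ is uniform given $b_k=1$. Each entry is therefore overwritten with probability $\theta/n$, which gives Lemma 4.1.

Third, (3) with $s_j=h^j$ and $t_j=\ell^j$ gives $\frac1n\sum_jh^j\le\sqrt H$, so (5) still holds. In (6), each of the first two terms becomes $\ell^i\theta/2$. Applying (3) as before,

$$\frac{\|\nabla f_i(x)\|^2}{np^i}\le\frac2\theta\Big(\frac{(u^i)^2}{\ell^i}+\frac{(h^i)^2}{\ell^i}+w^iH\Big)+\frac{w^i\sigma_*^2}{1-3\theta/2},$$

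and averaging over $i$ gives Lemma 4.2.

With these three facts, the proof of Theorem 4.3 applies unchanged. $\square$
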